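# Compress Then Test Anything: Exact Level and Full Local Power in Near-linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compress Then Test accelerates kernel two-sample testing by replacing $n$ observations with a small coreset. That construction is specific to the maximum mean discrepancy, needs its own calibration, and retains at least $\sqrt n$ points. We introduce *steered thinning*, a compression algorithm whose output can be handed to any test without modification. Steered thinning selects $m$ of the $n$ observations in $O(nm^2)$ time. Under every null distribution, the selected points are exactly i.i.d. Under a local alternative, they are close in total variation to an i.i.d. sample whose departure from the null is $\sqrt{n/m}$ times larger. Hence every regular two-sample, goodness-of-fit, or independence test, however expensive, can be run in near-linear time with its finite-sample level intact and with Pitman efficiency one. The coreset size may grow arbitrarily slowly. For alternatives in a ball of the reproducing kernel Hilbert space of any bounded kernel, the error in power is $O(\log^{5/2}(m)/\sqrt m)$ for all tests at once, regardless of $n$, the dimension, and the tails. A lower bound shows that no compression scheme can improve this rate by more than the logarithmic factor.

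## 1 Introduction

Powerful nonparametric tests are often too slow for large samples. Maximum mean discrepancy (MMD) tests take quadratic time (Gretton et al., 2012), and optimal-transport rank tests take cubic time (Deb et al., 2021). Uniform subsampling accelerates any test and preserves its level, but keeping $m$ of $n$ points retains only a fraction $m/n$ of the information.

Domingo-Enrich et al. (2023) avoided this loss for the MMD. Their Compress Then Test (CTT) procedure compresses each sample to about $\sqrt n$ points and, for subexponential distributions, still detects MMD separations of order $n^{-1/2}$. They closed by asking whether compression can help other test statistics, and whether it extends to independence and goodness-of-fit testing. Later work relaxed the assumptions needed for fast MMD testing (Choi and Kim, 2024; Carrell et al., 2025; Chatalic et al., 2025; Choi et al., 2026), accelerated the calibration of quadratic statistics (Domingo-Enrich et al., 2025), and built coresets for smooth divergences (Kokot and Luedtke, 2025). Each of these results exploits the form of the statistic. We answer both questions, in terms of local power, with an algorithm that never looks at the test.

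To do so we change what a coreset is asked to do. A coreset that closely approximates its input is more regular than a random sample, so an off-the-shelf test is miscalibrated on it. We ask instead for a subset that looks like an ordinary i.i.d. sample from a distribution *farther from the null*. A sample of size $n$ at distance $n^{-1/2}$ from the null carries the same local information as a sample of size $m$ at distance $m^{-1/2}$. The task is to turn the first into the second by selection alone, knowing neither the null distribution nor the direction of the departure.

Our first contribution, steered thinning (Sec. 3), performs this conversion. Its output is exactly i.i.d. under the null (Prop. 1). It reproduces the amplified alternative with a finite-sample, dimension-free error when the departure lies in a reproducing kernel Hilbert space (Thm. 1), and asymptotically for every square-integrable departure (Thm. 2). Our second contribution is a lower bound showing that the coreset size in Thm. 1 is optimal up to logarithmic factors (Thm. 3). Finally, Sec. 4 shows that one coreset reproduces the values of many statistics at once, treats independence testing, and adds a safeguard for distant alternatives.

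The construction borrows two ideas. From Domingo-Enrich et al. (2023) we take the use of large bins as exchangeable units, which makes the runtime linear in $n$. From Eldan et al. (2020) we take the coupling of sums through martingale embeddings and matrix square roots. App. B contains an operator-norm form of their argument, which we use as a tool and do not claim as a contribution (see also Ruan, 2026).

## 2 Testing with a Null Resampler

We observe $Z_1,\dots,Z_n$ drawn i.i.d. from an unknown distribution. A test $\Delta$ on $m$ points is any measurable function of those points with values in $[0,1]$, read as a rejection probability. We write $\mathrm{Pow}_m(\Delta;Q)$ for its mean when the points are i.i.d. from $Q$.

Below, $Pf$ is the mean of $f$ under $P$, $\|f\|_P$ is its $L^2(P)$ norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive universal constants.

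**Null distributions** A *resampler* is a Markov kernel $R$ from which we can sample. Draw $Z\sim P$ and then, given $Z$, draw $Z',Z'',\dots$ i.i.d. from $R(Z,\cdot)$. We call $P$ *null* if $(Z,Z',Z'',\dots)$ is exchangeable. Tab. 1 lists standard examples.

| Problem | Observation | Resampler |
|---|---|---|
| Two-sample | $(X,Y)$, one point from each sample | Swap $X$ and $Y$ with probability $\frac12$ |
| Goodness of fit | $X$ | Redraw $X$ from the hypothesized law |
| Symmetry | $X$ | Apply a uniform element of a compact group |
| Conditional independence | $(X,Y,\text{covariates})$ | Redraw $X$ from its known law given the covariates |
| Independence (Sec. 4.2) | A block of pairs $(X_i,Y_i)$ | Permute the $Y_i$ uniformly |

*Table 1: Testing problems with a null resampler.*

**Centered kernels** We fix a measurable kernel $\mathbf k$ with $\mathbf k(z,z)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, with norm $\|\cdot\|_{\mathbf k}$. We assume that $\mathbf k$ is *centered*, meaning that $Rf(z)\triangleq\int f\,dR(z,\cdot)=0$ for all $f\in\mathcal H$ and all $z$. Then $Pf=0$ for every null $P$ and every $f\in\mathcal H$.

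Each resampler in Tab. 1 satisfies $R^2=R$. So any base kernel $\kappa\le1$ with feature map $\phi$ yields a centered kernel with feature map $\frac12(\phi-R\phi)$. For two samples one can also take $\kappa$ on the space of single points and use the feature map
$$\tfrac12\big(\phi(x)-\phi(y)\big).\tag{1}$$

**Local alternatives** For bounded $f$, let $P_f$ be the distribution with $P$-density proportional to $e^f$. More generally, a *path* through a null $P$ with *score* $h$ is a family $(Q_t)_{t\ge0}$ satisfying
$$\int\Big(\frac{dQ_t^{1/2}-dP^{1/2}}{t}-\frac h2\,dP^{1/2}\Big)^2\to0\quad\text{as }t\to0.$$
Every mean-zero $h\in L^2(P)$ is a score (van der Vaart, 1998, Sec. 25.3).

The resampler acts on $L^2(P)$ as an orthogonal projection (App. F). The component $Rh$ moves $P$ within the null, and the *efficient score* $h^\circ\triangleq h-Rh$ moves it away. We write $(Q_t^\circ)$ for any path with score $h^\circ$.

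A sequence of tests $(\Delta_n)$ is *regular* along $(Q_t)$ if $\mathrm{Pow}_n(\Delta_n;Q_{1/\sqrt n})$ and $\mathrm{Pow}_n(\Delta_n;Q^\circ_{1/\sqrt n})$ converge to a common limit, its *local power*. For two samples with scores $h_1$ and $h_2$, this holds whenever the limiting power exists and depends only on $h_1-h_2$.

Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in $L^2(P)$. The Gaussian RKHS on $\mathbb R^d$ is dense in $L^2$ of every distribution (Steinwart and Christmann, 2008, Thm. 4.63). With a Gaussian base kernel, therefore, $\overline{\mathcal H}$ contains every efficient score. The same is true of (1) for paths of two independent samples.

## 3 Compress Then Test Anything

Sec. 3.1 presents the compression algorithm and its behavior under the null. Sec. 3.2 analyzes the tests built on it.

### 3.1 Steered thinning

Each of the $m$ output slots receives $K=2^L$ candidate observations, indexed by addresses in $\{\pm1\}^L$. The bulk of the data is divided into $m$ bins, and each bin is hidden at a random address among $K-1$ resampled copies of itself. Under the null, the addresses of the genuine bins are uniform bits, independent of everything stored at the addresses. We convert these bits into other uniform bits that select the candidates. The conversion is arranged so that the selected points have nearly the same normalized feature sum as the genuine bins.

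We handle one bit of each address at a time. For an array $w=(w_a)_{a\in\{\pm1\}^L}$ with average $\bar w$, define
$$D_l(w,a)\triangleq c_l\sum_{a':\,a'_{<l}=a_{<l}}a'_l\,w_{a'},\qquad c_l\triangleq2^{-(L-l+1)/2}.$$
This depends only on the first $l-1$ bits of $a$. Telescoping the averages of $w$ over addresses that share a prefix with $a$ gives
$$w_a=\bar w+\sum_{l=1}^Lc_l\,a_l\,D_l(w,a).\tag{2}$$

> **Algorithm 1: SteerThin**
>
> **Input:** observations $Z_1,\dots,Z_n$ and a coreset size $m\ge2$ with $n\ge2m^3$.
>
> 1. Set $L=\lceil\log_2m\rceil$, $K=2^L$, and $b=\lfloor n/m\rfloor-K-1$. Reserve disjoint parts of the data as landmarks $Z_1,\dots,Z_m$, as candidates $\tilde Z_{j,a}$ for $j\le m$ and $a\in\{\pm1\}^L$, and as $m$ bins of size $b$.
> 2. With $\mathbf K$ the landmark kernel matrix, let $\psi(z)=(\mathbf K^{+})^{1/2}(\mathbf k(Z_j,z))_{j\le m}\in\mathbb R^m$.
> 3. For each bin $j$, make $K-1$ copies by resampling every point independently with $R$. Assign the $K$ *versions* of the bin to the addresses by a uniformly random bijection. Let $A_j$ be the address of the genuine version.
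> 4. Let $u_{j,a}$ be $b^{-1/2}$ times the sum of $\psi$ over version $a$ of bin $j$. Let $v_{j,a}=\psi(\tilde Z_{j,a})$.
> 5. For $l=1,\dots,L$, set $x_j=D_l(u_j,A_j)$ and $y_j=D_l(v_j,B_j)$ for each $j$, and then set
> $$(B_{j,l})_{j\le m}\leftarrow\text{Steer}\big(x,y,(A_{j,l})_{j\le m}\big).$$
> 6. **Return** $\hat Z_j=\tilde Z_{j,B_j}$ for $j\le m$.

The map $\psi$ is the Nyström feature map (Williams and Seeger, 2001). The subroutine Steer represents each sign as the endpoint of a stopped Gaussian walk. Let $T=m\lceil22\log m\rceil$. For an array $g\in\mathbb R^{T\times m}$ with rows $g_t$, define
$$W_{0,j}=0,\qquad \xi_{t,j}=\mathbf 1[|W_{t-1,j}|<1],\qquad W_{t,j}=W_{t-1,j}+m^{-1/2}\xi_{t,j}\,g_{t,j}.\tag{3}$$
Primed symbols refer to a second array $g'$.

> **Algorithm 2: Steer**
>
> **Input:** vectors $x_1,\dots,x_m,y_1,\dots,y_m\in\mathbb R^m$ and signs $\epsilon\in\{\pm1\}^m$.
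>
> 1. Draw $g$ with i.i.d. standard Gaussian entries. Multiply column $j$ by $\epsilon_j\,\mathrm{sign}(W_{T,j})$ and recompute (3), so that now $\mathrm{sign}(W_{T,j})=\epsilon_j$.
> 2. For $t=1,\dots,T$:
>    - Form the $m\times m$ matrices $X_t$ and $Y_t$ with columns $\xi_{t,j}x_j$ and $\xi'_{t,j}y_j$.
>    - Compute polar decompositions $X_t=(X_tX_t^\top)^{1/2}U_t$ and $Y_t=(Y_tY_t^\top)^{1/2}V_t$, with $U_t,V_t$ orthogonal and chosen by a fixed measurable rule.
>    - Set $g'_t=V_t^\top U_t\,g_t$.
> 3. **Return** $\epsilon'_j=\mathrm{sign}(W'_{T,j})$ for $j\le m$.

For a test $\Delta$ on $m$ points, let $\Delta^{\mathrm{ST}}$ be the test on $n$ points that applies $\Delta$ to the output of Alg. 1. Our first result, proved in App. C, shows that $\Delta$ needs no recalibration.

**Proposition 1 (Finite-sample exactness).** *For every null $P$, the points $\hat Z_1,\dots,\hat Z_m$ are i.i.d. from $P$ and are independent of the landmarks and the addressed versions. In particular, $\mathrm{Pow}_n(\Delta^{\mathrm{ST}};P)=\mathrm{Pow}_m(\Delta;P)$ for every test $\Delta$.*

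Although the output is an ordinary random sample, its fluctuations follow those of the full dataset. Write
$$\mathbb G_nf=n^{-1/2}\sum_{i\le n}f(Z_i),\qquad \hat{\mathbb G}_mf=m^{-1/2}\sum_{j\le m}f(\hat Z_j),\qquad \delta_m=\frac{\log^{5/2}m}{\sqrt m}.$$

**Lemma 1 (Quality of SteerThin).** *For every null $P$, every $f\in\mathcal H$, and every $p\ge2$,*
$$\big\|\mathbb G_nf-\hat{\mathbb G}_mf\big\|_p\le C\,p^{3/2}\,\|f\|_{\mathbf k}\,\delta_m.$$

The proof is in App. D. Standard thinning matches the *averages* of $f$ over the input and the coreset. Lem. 1 matches their *standardized* averages, so the coreset average is about $\sqrt{n/m}$ times the input average.

We turn to the running time, counting a kernel evaluation or a resampling step as one operation and an $m\times m$ singular value decomposition as $O(m^3)$ operations. Step 4 of Alg. 1 costs $O(nKm)=O(nm^2)$ if we sum kernel vectors before multiplying by $(\mathbf K^+)^{1/2}$. All other work costs $O(nm+m^4\log^2m)$. Since $n\ge2m^3$, the total is $O(nm^2)$.

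### 3.2 Testing with SteerThin

Our main finite-sample result, proved in App. E, compares the power of the compressed test with the power of the original test against the amplified alternative.

**Theorem 1 (Power of every test).** *For every null $P$, every $f\in\mathcal H$, and every test $\Delta$ on $m$ points,*
$$\Big|\mathrm{Pow}_n\big(\Delta^{\mathrm{ST}};P_{f/\sqrt n}\big)-\mathrm{Pow}_m\big(\Delta;P_{f/\sqrt m}\big)\Big|\le C\,\|f\|_{\mathbf k}\,(1+\|f\|_P)^3\,\delta_m.$$

Since $\Delta$ is arbitrary, the right-hand side bounds the total variation distance between the coreset and an i.i.d. sample from $P_{f/\sqrt m}$. It does not involve $n$, the dimension, the tails of $P$, or the spectrum of $\mathbf k$.

**Remark 1 (Two samples).** Suppose the two samples have densities $p$ and $q$, with $\log(p/q)=g/\sqrt n+\text{const}$ for some $g$ in the RKHS of $\kappa$. Apply Thm. 1 with the kernel (1), the function $f(x,y)=\frac12(g(x)-g(y))$, and $P=\nu\otimes\nu$ for $\nu\propto\sqrt{pq}$. The two coresets then behave like independent i.i.d. samples from the densities proportional to
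$$p^{(1+a)/2}q^{(1-a)/2}\quad\text{and}\quad p^{(1-a)/2}q^{(1+a)/2},\qquad a=\sqrt{n/m}.$$

**Remark 2 (Compression can increase power).** Fix $f\in\mathcal H$ and $\gamma\in(\frac38,\frac12)$. Suppose we know only that $\Delta_m$ has power tending to one against $P_{m^{-\gamma}f}$. Apply Thm. 1 to $m^{1/2-\gamma}f$ with $m=\lceil\log n\rceil$. The compressed test then has power tending to one against the much smaller tilt $m^{1/2-\gamma}n^{-1/2}f$.

The next result, proved in App. F, removes the smoothness requirement on the alternative.

**Theorem 2 (Local power of every test).** *Let $(Q_t)$ be a path through a null $P$ with efficient score $h^\circ\in\overline{\mathcal H}$. If $m\to\infty$ and $n\ge2m^3$, then*
$$\sup_\Delta\Big|\mathrm{Pow}_n\big(\Delta^{\mathrm{ST}};Q_{1/\sqrt n}\big)-\mathrm{Pow}_m\big(\Delta;Q^\circ_{1/\sqrt m}\big)\Big|\to0.$$

Because $m$ may grow arbitrarily slowly, the cost of the original test no longer matters.

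**Corollary 1 (Every test in near-linear time).** *Let $(\Delta_m)$ be any sequence of level-$\alpha$ tests, each with a finite worst-case runtime, and let $\omega_n\to\infty$. There is a choice of $m=m_n$, not depending on the data distribution, for which $\Delta_m^{\mathrm{ST}}$ has the following properties.*

*(a) It has level $\alpha$ in finite samples.*

*(b) It runs in $O(n\,\omega_n)$ time.*

*(c) It has the same local power as $\Delta_n$ along every path with $h^\circ\in\overline{\mathcal H}$ along which $(\Delta_n)$ is regular.*

To see this, take the largest $m$ such that $m^2\le\omega_n$, $2m^3\le n$, and $\Delta_m$ runs in time at most $n$. This $m$ tends to infinity, so Prop. 1 and Thm. 2 apply. For a polynomial-time test, $m=\lceil\log n\rceil$ gives runtime $O(n\log^2n)$. Tab. 2 compares the available forms of compression.

| Method | Tests covered | Points kept | Power guarantee |
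|---|---|---|---|
| Uniform subsampling | All | $m$ | Efficiency $m/n$ |
| CTT (Domingo-Enrich et al., 2023) | MMD | $\sqrt n\,\mathrm{polylog}(n)$ | Order of MMD separation, for subexponential data |
| SteerThin (Cor. 1) | All | Any slowly growing $m$ | Pitman efficiency one for regular tests |

*Table 2: Coreset size and power guarantee for three forms of compression.*

Suppose $\|f\|_{\mathbf k}\le\rho$ and $\|f\|_P\le1$. By Thm. 1, about $\rho^2/\varepsilon^2$ points suffice, up to logarithmic factors, to reproduce the power of every test to within $\varepsilon$. Our next result, proved in App. G, shows that this many are needed, even for a scheme that knows the null distribution and may invent new points.

**Theorem 3 (Optimality of the coreset size).** *Consider the two-sample kernel (1) with $\kappa(x,y)=e^{-(x-y)^2}$ on $\mathbb R$. For all $m\ge1$ and $n\ge Cm^2$, there is a null $P=\nu\otimes\nu$ with the following property. For every $\rho>0$ and every randomized map $\mathcal A$ from $n$ observations to $m$ points, there are a test $\Delta$ and an $f\in\mathcal H$ with $\|f\|_{\mathbf k}\le\rho$ and $\|f\|_P\le1$ such that*
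$$\Big|\mathrm{Pow}_n\big(\Delta\circ\mathcal A;P_{f/\sqrt n}\big)-\mathrm{Pow}_m\big(\Delta;P_{f/\sqrt m}\big)\Big|\ge c\min\Big(1,\frac{\rho}{\sqrt m}\Big).$$

## 4 Extensions

This section gives three extensions: recovery of the values of test statistics, independence testing with unknown marginals, and consistency against distant alternatives.

### 4.1 Reproducing test statistics

Thm. 2 preserves rejection probabilities. For a large family of statistics, the coreset also preserves the observed value.

**Corollary 2 (One coreset for all Donsker classes).** *Let $P$ be null, and let $\mathcal F\subset\overline{\mathcal H}$ be a $P$-Donsker class. If $m\to\infty$ and $n\ge2m^3$, then*
$$\sup_{f\in\mathcal F}\big|\mathbb G_nf-\hat{\mathbb G}_mf\big|\to0$$
*in outer probability, under $P$ and under all contiguous alternatives.*

The proof is in App. F. The algorithm does not see $\mathcal F$. For two samples on $\mathbb R^d$, a coreset built with one Gaussian kernel therefore reproduces the standardized MMD of any other fixed bounded kernel. It also reproduces the Kolmogorov–Smirnov statistic over halfspaces or any other VC class.

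### 4.2 Independence testing

Suppose we observe $n$ i.i.d. pairs $(X_i,Y_i)$ in a Euclidean space, and the null is $P=P_X\otimes P_Y$ with unknown marginals. Group the pairs into $\lfloor n/r\rfloor$ blocks of length $r$, and let $R$ permute the $Y$ values within a block. With $\phi$ the Gaussian feature map on pairs, use the centered block feature map
$$\frac1{2r}\sum_{i\le r}\phi(X_i,Y_i)-\frac1{2r^2}\sum_{i,j\le r}\phi(X_i,Y_j).\tag{4}$$
Alg. 1 applied to the blocks returns $mr$ of the observed pairs.

A score for a single pair decomposes orthogonally as $h=h^\circ+h_X(x)+h_Y(y)$, where $h^\circ$ has conditional mean zero given either variable. For this problem we call this $h^\circ$ the efficient score.

**Theorem 4 (Exactness and local power for independence).** *Under every $P=P_X\otimes P_Y$, the $mr$ selected pairs are i.i.d. from $P$. Suppose that $r\to\infty$, $r\log^5m=o(m)$, and $\lfloor n/r\rfloor\ge2m^3$. Then, for every path $(Q_t)$ through $P$,*
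$$\sup_\Delta\Big|\mathrm{Pow}_n\big(\Delta^{\mathrm{ST}};Q_{1/\sqrt n}\big)-\mathrm{Pow}_{mr}\big(\Delta;Q^\circ_{1/\sqrt{mr}}\big)\Big|\to0.$$

The proof is in App. H. Compression now costs $O(nrm^2)$ time, so Cor. 1 extends to independence tests.

### 4.3 Distant alternatives

Far from the null, amplification saturates, and our results no longer describe what an arbitrary test does with the coreset. Such alternatives can be detected from a quantity that Alg. 1 has already computed. Let
$$S=m^{-1/2}\sum_{j\le m}u_{j,A_j}\qquad\text{and}\qquad\mu_Q=\int\mathbf k(z,\cdot)\,dQ(z).$$
For the kernel (1), $\|\mu_Q\|_{\mathbf k}$ is half the MMD between the two distributions.

**Proposition 2 (Safeguard).** *Fix $\eta\in(0,1)$. Modify $\Delta^{\mathrm{ST}}$ so that it also rejects when $|S|>\sqrt{2\log(2/\eta)}$. This raises the size by at most $\eta$. If $m\to\infty$, the modified test has power tending to one against*

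*(a) every fixed $Q$ with $\mu_Q\ne0$, and*

*(b) $Q_{t_n}$, for every path with $0\ne h^\circ\in\overline{\mathcal H}$ and every $t_n\to0$ with $\sqrt n\,t_n\to\infty$.*

The proof is in App. I.

## 5 Connections and Conclusions

We introduced steered thinning, which replaces a large sample carrying a weak signal by a small subsample carrying a strong one, and leaves the null distribution unchanged.

Related conversions appear in several fields. Classical theory shows that finite-dimensional local experiments of sizes $n$ and $m$ are asymptotically equivalent (Le Cam, 1986). That conversion depends on the base distribution and the model, and it is neither exact under the null nor a subsample. Nussbaum (1996) bounded distances between experiments by coupling likelihood ratios, building on the dyadic construction of Komlós et al. (1975). Our identity (2) and App. E follow the same strategy. Bernoulli factories rescale the bias of a single coin (Nacu and Peres, 2005), and sample amplification enlarges a sample while keeping its distribution fixed (Axelrod et al., 2020).

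Our guarantees concern local alternatives and the two cases in Prop. 2. They do not give uniform power over all pairs separated by $n^{-1/2}$ in MMD, and so they complement the guarantee of CTT. We have not optimized constants and report no experiments. Two natural next steps are to reduce the factor $m^2$ in the runtime and to remove the logarithmic gap between Thms. 1 and 3.

# Appendix

## A Background on Moment Inequalities

Throughout, $p\ge2$ and $\ell\triangleq p+\log m\le Cp\log m$. We use the following standard facts.

**(F1)** If $w_1,\dots,w_N$ are independent centered vectors with $|w_i|\le1$, and $\sum_ia_i^2\le1$, then $w=\sum_ia_iw_i$ satisfies (Pinelis, 1994, Thm. 3.5)
$$\Pr(|w|>t)\le2e^{-t^2/2}\quad\text{for all }t\ge0.\tag{5}$$
By a union bound, the largest norm among $M$ vectors satisfying (5) has $L^p$ norm at most $C\sqrt{p+\log M}$.

**(F2)** For fixed symmetric $m\times m$ matrices $M_j$ and independent uniform signs $\eta_j$, the $L^p$ norm of $\|\sum_j\eta_jM_j\|_{\rm op}$ is at most $C\sqrt\ell\,\|\sum_jM_j^2\|_{\rm op}^{1/2}$. This follows by integrating Tropp (2012, Thm. 4.1). For scalars, $\ell$ can be replaced by $p$.

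**(F3)** Suppose each $g_t$ is a standard Gaussian vector given the past, and the vectors $\alpha_t$ are predictable. Then
$$\Big\|\sum_t\langle\alpha_t,g_t\rangle\Big\|_p\le2\sqrt p\,\Big(\sum_t\big\||\alpha_t|\big\|_p^2\Big)^{1/2}.$$
This is the Burkholder–Davis–Gundy inequality for Brownian integrals (Carlen and Krée, 1991), followed by Minkowski's inequality.

**(F4)** For i.i.d. centered scalars $w_i$ with $|w_i|\le1$ and variance $s^2$, Bernstein's inequality gives $\|N^{-1/2}\sum_{i\le N}w_i\|_p\le C(s\sqrt p+p/\sqrt N)$.

## B Analysis of Steer

**Lemma 2 (Concentration of a matrix square root).** *Let $w_1,\dots,w_m\in\mathbb R^m$ be independent and satisfy (5). Let $M=\sum_jw_jw_j^\top$ and $\bar M=\mathbb EM$. Then*
$$\big\|\,\|M^{1/2}-\bar M^{1/2}\|_{\rm op}\big\|_p\le Cp\log^2m.$$

*Proof.* For $\lambda>0$, set
$$z_j=(\bar M+\lambda)^{-1/2}w_j,\qquad e_\lambda=\Big\|\sum_j\big(z_jz_j^\top-\mathbb Ez_jz_j^\top\big)\Big\|_{\rm op}.$$
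We bound $e_\lambda$ as in Rudelson (1999). Since $\sum_j\mathbb Ez_jz_j^\top\preceq I$,
$$\Big\|\sum_j(z_jz_j^\top)^2\Big\|_{\rm op}\le(1+e_\lambda)\max_j|z_j|^2.$$
Symmetrization, (F2), Cauchy–Schwarz, and (F1) give
$$\|e_\lambda\|_p\le C\sqrt\ell\,\big\|\max_j|z_j|\big\|_{2p}\,(1+\|e_\lambda\|_p)^{1/2}\le\frac{C\ell}{\sqrt\lambda}\,(1+\|e_\lambda\|_p)^{1/2}.$$
Hence $\min(1,\|e_\lambda\|_p)\le C\ell/\sqrt\lambda$.

Let $d_\lambda=\|(M+\lambda)^{-1}-(\bar M+\lambda)^{-1}\|_{\rm op}$. We use three bounds on $d_\lambda$.

1. Both inverses lie between $0$ and $I/\lambda$, so $d_\lambda\le1/\lambda$.
2. If $e_\lambda\le\frac12$, a Neumann series gives $d_\lambda\le2e_\lambda/\lambda$. Thus $d_\lambda\le\min(1,2e_\lambda)/\lambda$ always, and $\|d_\lambda\|_p\le C\ell\lambda^{-3/2}$.
3. The resolvent identity gives $d_\lambda\le\|M-\bar M\|_{\rm op}/\lambda^2$, so $\|d_\lambda\|_p\le Cmp/\lambda^2$ by (5).

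Now use the representation
$$M^{1/2}-\bar M^{1/2}=\frac1\pi\int_0^\infty\big((\bar M+\lambda)^{-1}-(M+\lambda)^{-1}\big)\sqrt\lambda\,d\lambda.$$
Apply the three bounds on $(0,1]$, $(1,m^2]$, and $(m^2,\infty)$, respectively. The $L^p$ norm is at most $C(1+\ell\log m+p)\le Cp\log^2m$. ∎

**Lemma 3 (Guarantees for Steer).** *Let $\epsilon$ be uniform on $\{\pm1\}^m$ and independent of $(x,y)$, and let $\epsilon'=\mathrm{Steer}(x,y,\epsilon)$.*

*(a) The output $\epsilon'$ is uniform and independent of $(x,y)$.*

*(b) Suppose that the $x_j$ are i.i.d., the $y_j$ are i.i.d., all satisfy (5), and $\mathbb Ex_1x_1^\top=\mathbb Ey_1y_1^\top=\Sigma$. The two families may depend on each other arbitrarily. Then, for every fixed $\theta$ with $|\theta|\le1$,*
$$\Big\|\sum_j\big\langle\theta,\ \epsilon_jx_j-\epsilon'_jy_j\big\rangle\Big\|_p\le Cp^{3/2}\log^{5/2}m.$$

*Proof.* (a) The multipliers in step 1 are uniform signs, independent of the initial array and of $(x,y)$. So after step 1, $g$ is still a standard Gaussian array independent of $(x,y)$. Each walk is an odd function of its column, so $\mathrm{sign}(W_{T,j})=\epsilon_j$.

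The matrices $U_t$ and $V_t$ are functions of $(x,y,g_1,\dots,g_{t-1})$. Given these variables, $g'_t$ is an orthogonal transformation of $g_t$ and is therefore standard Gaussian. Hence $g'$ is also a standard Gaussian array independent of $(x,y)$. The claim follows because $\epsilon'_j$ is an odd function of column $j$ of $g'$.

(b) Let $r_j=\epsilon_j-W_{T,j}$ and $r'_j=\epsilon'_j-W'_{T,j}$. Since $V_tg'_t=U_tg_t$,
$$\sum_j(\epsilon_jx_j-\epsilon'_jy_j)=\frac1{\sqrt m}\sum_{t\le T}\Big((X_tX_t^\top)^{1/2}-(Y_tY_t^\top)^{1/2}\Big)U_tg_t+\sum_jr_jx_j-\sum_jr'_jy_j.\tag{6}$$

Fix $t$, and let $q_t=\Pr(\xi_{t,1}=1)$. By the proof of (a), the columns of $X_t$ are i.i.d., satisfy (5), and have second moment $q_t\Sigma$. The same holds for $Y_t$. Lem. 2 places both square roots within $Cp\log^2m$ of $(mq_t\Sigma)^{1/2}$, in the $L^p$ norm of the operator norm. By (F3), the inner product of $\theta$ with the first term of (6) has $L^p$ norm at most
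$$C\sqrt{pT/m}\cdot p\log^2m\le Cp^{3/2}\log^{5/2}m.$$

It remains to bound the last two terms of (6). If $|W_{T,j}|\ge1$, then $|r_j|$ is an overshoot and is at most $m^{-1/2}\max_t|g_{t,j}|$. Otherwise $|r_j|\le1$, and each of the $\lceil22\log m\rceil$ consecutive stretches of $m$ steps moved the walk by less than $2$. A standard Gaussian lies in $(-2,2)$ with probability below $0.955$, so this second case has probability at most $0.955^{22\log m}\le1/m$.

Therefore $\sum_jr_j^2$ is at most $\max_{t,j}g_{t,j}^2$ plus a binomial variable with mean at most one. This gives $\|(\sum_jr_j^2)^{1/2}\|_p\le C\sqrt\ell$. The $r_j$ are independent, symmetric, and independent of $x$. By the scalar case of (F2) and by (F1),
$$\Big\|\sum_jr_j\langle\theta,x_j\rangle\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_jr_j^2\Big)^{1/2}\Big\|_p\,\big\|\max_j|x_j|\big\|_p\le C\sqrt p\,\ell.$$
The term with $r'$ and $y$ is bounded in the same way. ∎

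## C Proof of Prop. 1: Finite-sample Exactness

Since $P$ is null, the $K$ versions of each bin are exchangeable. The law of the addressed versions therefore does not depend on the random bijections. It follows that $A=(A_j)_{j\le m}$ is uniform and independent of the $\sigma$-field $\mathcal G_0$ generated by the landmarks, the candidates, and the addressed versions.

Let $\mathcal G_l$ be generated by $\mathcal G_0$, the first $l$ bits of every $A_j$, and the initial Gaussian draws of the first $l$ calls to Steer. In call $l$, the vectors $x$ and $y$ are $\mathcal G_{l-1}$-measurable, and the input signs are uniform given $\mathcal G_{l-1}$. By Lem. 3(a), applied conditionally, $(B_{j,l})_{j\le m}$ is uniform given $\mathcal G_{l-1}$. It is also $\mathcal G_l$-measurable.

By induction, $B=(B_j)_{j\le m}$ is uniform and independent of $\mathcal G_0$. The candidates are i.i.d. from $P$ and independent of the landmarks and versions, so the same holds for $(\tilde Z_{j,B_j})_{j\le m}$. ∎

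## D Proof of Lem. 1: Quality of SteerThin

We first approximate $f$ from the *landmark span*, the span of $\mathbf k(Z_1,\cdot),\dots,\mathbf k(Z_m,\cdot)$.

**Lemma 4 (Landmark approximation).** *Let the landmarks be i.i.d. from any $Q$, and let $\|f\|_{\mathbf k}\le1$. There is an orthogonal projection $g$ of $f$ onto a subspace of the landmark span, determined by $f$, $Q$, and the landmarks, such that $\mathbb E\exp\big(\frac m2\|f-g\|_Q^2\big)\le e$.*

*Proof.* Let $f_j$ be the component of $f$ orthogonal to the first $j$ landmark functions, and let $\beta_j=f_{j-1}(Z_j)^2\in[0,1]$. Then
$$\|f_j\|_{\mathbf k}^2\le\big\|f_{j-1}-f_{j-1}(Z_j)\,\mathbf k(Z_j,\cdot)\big\|_{\mathbf k}^2\le\|f_{j-1}\|_{\mathbf k}^2-\beta_j,$$
so $\sum_j\beta_j\le1$. Since $e^{-\beta}\le1-\beta/2$ on $[0,1]$,
$$\mathbb E\big[e^{-\beta_j}\mid Z_1,\dots,Z_{j-1}\big]\le e^{-\|f_{j-1}\|_Q^2/2}.$$
Iterating gives $\mathbb E\exp\big(\sum_j(\frac12\|f_{j-1}\|_Q^2-\beta_j)\big)\le1$. Take $g=f-f_{j-1}$ for the $j$ that minimizes $\|f_{j-1}\|_Q$. ∎

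We now prove Lem. 1. Assume $\|f\|_{\mathbf k}=1$, and take $g$ from Lem. 4 with $Q=P$. Let $N=mb$, and let $\mathbb G_N$ denote the normalized sum over the binned observations. We decompose
$$\mathbb G_nf-\hat{\mathbb G}_mf=(\mathbb G_n-\mathbb G_N)f+(\mathbb G_N-\hat{\mathbb G}_m)(f-g)+(\mathbb G_N-\hat{\mathbb G}_m)g.$$

**First term.** Since $K\le2m-2$, we have $n-N<m(K+2)\le2m^2\le n/m$. The first term has the form $\sum_ia_if(Z_i)$ with
$$\sum_ia_i^2=2-2\sqrt{N/n}\le2/m.\tag{7}$$
By (F1), its $L^p$ norm is at most $C\sqrt{p/m}$.

**Second term.** Given the landmarks, the binned points are i.i.d. from $P$. By Prop. 1, so are the output points. The function $f-g$ is centered and bounded by one. By Lem. 4, the random variable $\|f-g\|_P$ has $L^p$ norm at most $C\sqrt{p/m}$. Applying (F4) conditionally to each of the two sums bounds the $L^p$ norm of the second term by $Cp/\sqrt m$.

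**Third term.** Condition on the landmarks. The Nyström map satisfies $|\psi|\le1$ and $R\psi=0$. Moreover, $g=\langle\theta,\psi\rangle$ for a vector with $|\theta|=\|g\|_{\mathbf k}\le1$. Write $x_j^{(l)}$ and $y_j^{(l)}$ for the inputs to call $l$ of Steer. By (2),
$$\sqrt m\,(\mathbb G_N-\hat{\mathbb G}_m)g=\sum_j\langle\theta,\bar u_j-\bar v_j\rangle+\sum_{l\le L}c_l\sum_j\big\langle\theta,\ A_{j,l}x_j^{(l)}-B_{j,l}y_j^{(l)}\big\rangle.\tag{8}$$

By exchangeability, the $K$ versions of a bin have the same joint law as $K$ resampled copies of it. Given the original bin, the features of those copies are independent and centered, and each resampled point has marginal law $P$. Hence, for every fixed address $a$, the vector $D_l(u_j,a)$ satisfies (5) and has second moment $\Sigma=P\psi\psi^\top$. The same holds for $D_l(v_j,a)$, because the candidates are i.i.d. from $P$.

By App. C, each of $A$ and $B$ is uniform and independent of $\mathcal G_0$. So the $x_j^{(l)}$ are i.i.d., and so are the $y_j^{(l)}$. The signs $(A_{j,l})_j$ are uniform and independent of both families. Lem. 3(b) therefore bounds the $L^p$ norm of each inner sum in (8) by $Cp^{3/2}\log^{5/2}m$. The weights satisfy $\sum_lc_l<3$.

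Finally, each of $\sum_j\bar u_j$ and $\sum_j\bar v_j$ equals $\sqrt{m/K}\le1$ times a vector satisfying (5). The first sum in (8) thus has $L^p$ norm at most $C\sqrt p$.

The third term therefore has $L^p$ norm at most $Cp^{3/2}\delta_m$, which dominates the bounds for the other two. ∎

## E Proof of Thm. 1: Power of Every Test

Let $\rho=\|f\|_{\mathbf k}$ and $\sigma=\|f\|_P$, so that $|f|\le\rho$. We may assume $\rho\le\sqrt m$, since otherwise the bound is trivial. Define $\gamma(s)=\log Pe^{sf}$, $a_n=n\gamma(n^{-1/2})$, and
$$\Lambda_n=e^{\mathbb G_nf-a_n},\qquad\hat\Lambda_m=e^{\hat{\mathbb G}_mf-a_m}.$$
All expectations below are under $P$.

The algorithm is the same under every data distribution, so
$$\mathrm{Pow}_n(\Delta^{\mathrm{ST}};P_{f/\sqrt n})=\mathbb E\big[\Lambda_n\Delta(\hat Z)\big].$$
By Prop. 1, we also have
$$\mathrm{Pow}_m(\Delta;P_{f/\sqrt m})=\mathbb E\big[\hat\Lambda_m\Delta(\hat Z)\big].$$
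Both likelihood ratios have mean one. For conjugate exponents $p$ and $q$, the two powers therefore differ by at most
$$\mathbb E(\Lambda_n-\hat\Lambda_m)_+\le\mathbb E\big[\Lambda_n|\log\Lambda_n-\log\hat\Lambda_m|\big]\le\|\Lambda_n\|_q\,\|\mathbb G_nf-\hat{\mathbb G}_mf\|_p+|a_n-a_m|.\tag{9}$$

For $0\le s\rho\le1$, Taylor expansion and $Pf=0$ give
$$\gamma(s)\ge0,\qquad\big|\gamma(s)-s^2\sigma^2/2\big|\le Cs^3\rho\sigma^2,\qquad\gamma'(s)\le P\big[f(e^{sf}-1)\big]\le2s\sigma^2.$$
The second bound yields $|a_n-a_m|\le C\rho\sigma^2/\sqrt m$.

Next, the function $q\mapsto\log\mathbb E\Lambda_n^q=n\gamma(q/\sqrt n)-qa_n$ vanishes at $q=1$. By the first and third bounds, its derivative on $[1,2]$ is at most $4\sigma^2$. Choose $p=2+\sigma^2$. Then $q-1=1/(1+\sigma^2)$, so $\|\Lambda_n\|_q\le e^4$. Substituting Lem. 1 into (9) completes the proof. ∎

## F Proof of Thm. 2: Local Power of Every Test

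We isolate the part of the argument that App. H also uses.

**Lemma 5 (Transfer of local power).** *Consider a randomized rule that maps $n$ observations to $m\to\infty$ points. Let $(Q_t)$ and $(Q_t^\circ)$ be paths through $P$ with scores $h=h^\circ+h_0$ and $h^\circ$, where $h^\circ$ and $h_0$ are orthogonal. Suppose that, under $P$,*

*(i) the output is i.i.d. from $P$;*

*(ii) $\mathbb G_nh^\circ-\hat{\mathbb G}_mh^\circ\to0$ in probability; and*

*(iii) $\mathbb G_nh_0=\zeta_n+o_P(1)$ for some $\zeta_n$ independent of the output.*

*Then the total variation distance between the output under $Q_{1/\sqrt n}$ and an i.i.d. sample from $Q^\circ_{1/\sqrt m}$ tends to zero.*

*Proof.* Let $\Lambda_n$ be the likelihood ratio of $Q_{1/\sqrt n}$ against $P$ on the input. Let $\hat\Lambda_m$ be that of $Q^\circ_{1/\sqrt m}$ against $P$ on the output. By (i) and van der Vaart (1998, Lem. 25.14),
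$$\log\Lambda_n=\mathbb G_nh-\tfrac12\|h\|_P^2+o_P(1),\qquad\log\hat\Lambda_m=\hat{\mathbb G}_mh^\circ-\tfrac12\|h^\circ\|_P^2+o_P(1).$$
Each ratio has mean at most one and converges in law to a lognormal variable with mean one. So both means tend to one, and the singular parts of the two alternatives have vanishing mass.

Set $\chi_n=\min\big(e^{\zeta_n-\|h_0\|_P^2/2},M_n\big)$, with $M_n\to\infty$ slowly enough that $\mathbb E\chi_n\to1$. By (ii), (iii), and orthogonality, $\Lambda_n-\chi_n\hat\Lambda_m\to0$ in probability.

Both $\Lambda_n$ and $\chi_n\hat\Lambda_m$ are nonnegative, converge in law to a limit with mean one, and have means tending to one. Both are therefore uniformly integrable, and $\mathbb E|\Lambda_n-\chi_n\hat\Lambda_m|\to0$. Uniformly over tests $\Delta$,
$$\mathbb E\big[\Lambda_n\Delta(\hat Z)\big]=\mathbb E\chi_n\cdot\mathbb E\big[\hat\Lambda_m\Delta(\hat Z)\big]+o(1)=\mathbb E\big[\hat\Lambda_m\Delta(\hat Z)\big]+o(1).\qquad∎$$

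**Proof of Thm. 2.** For $g,h\in L^2(P)$, exchangeability gives
$$\langle g,Rh\rangle=\mathbb E\,g(Z)h(Z')=\mathbb E\,g(Z'')h(Z')=\langle Rg,Rh\rangle.$$
Thus $R=R^*R$, so $R$ is an orthogonal projection and $h_0=Rh$ is orthogonal to $h^\circ$. Moreover,
$$\mathbb E\big(h_0(Z')-h_0(Z)\big)^2=2\|h_0\|_P^2-2\langle h_0,Rh_0\rangle=0,$$
so resampling leaves $h_0$ unchanged almost surely.

We check the conditions of Lem. 5. Condition (i) is Prop. 1. For (ii), Prop. 1 and Lem. 1 give, for every $f\in\mathcal H$,
$$\big\|\mathbb G_nh^\circ-\hat{\mathbb G}_mh^\circ\big\|_2\le2\|h^\circ-f\|_P+C\|f\|_{\mathbf k}\,\delta_m.\tag{10}$$
Let $m\to\infty$, and then let $f\to h^\circ$ in $L^2(P)$.

For (iii), take $\zeta_n=\mathbb G_Nh_0$. By (7), it differs from $\mathbb G_nh_0$ by $o_P(1)$. All versions of a bin have the same sum of $h_0$, so $\zeta_n$ is a function of the addressed versions. By Prop. 1, it is independent of the output. ∎

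**Proof of Cor. 2.** The bound (10) holds with any element of $\overline{\mathcal H}$ in place of $h^\circ$. Hence $\mathbb G_nf-\hat{\mathbb G}_mf\to0$ in probability for each $f\in\mathcal F$. By Prop. 1, both $\mathbb G_n$ and $\hat{\mathbb G}_m$ are empirical processes of i.i.d. samples from $P$. Since $\mathcal F$ is Donsker, it is totally bounded in $L^2(P)$, and both processes are asymptotically equicontinuous on it. Convergence on finite nets therefore implies uniform convergence under $P$. Contiguity transfers the conclusion to the alternatives. ∎

## G Proof of Thm. 3: Optimality of the Coreset Size

**The alternatives.** Let $D=am$, where $a\ge2$ is a universal integer chosen below. Let $\nu$ be uniform on $\{2,4,\dots,2D\}$. The Gaussian kernel matrix of these points has off-diagonal row sums below $\frac12$. So each $s\in\{\pm1\}^D$ has an interpolant $g_s$ with squared RKHS norm at most $2D$.

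Put $f_s(x,y)=\frac12(g_s(x)-g_s(y))$ and $\tau=\min(\tau_0,\rho/\sqrt{2D})$, for a small universal $\tau_0\le1$. The functions $\pm\tau f_s$ satisfy both norm constraints in the theorem.

**The tests.** Let $e_x\in\mathbb R^D$ be the coordinate vector of a support point $x$, and let $e_x=0$ off the support. Let $w(x,y)=\frac12(e_x-e_y)$, so that $f_s=\langle s,w\rangle$ almost surely. Write $S=\mathbb G_nw$ for the input and $\hat S=\hat{\mathbb G}_mw$ for the output of $\mathcal A$. Define
$$\Delta_s=\tfrac12\big(1+\mathrm{sign}\langle s,\hat S\rangle\big).$$
We study the *gap* of $\Delta_s$, which is its power under $\tau f_s$ minus its power under $-\tau f_s$, averaged over uniform $s$. Under $P$, the variable $f_s$ is symmetric and bounded by one. So the log-normalizers $a_n$ and $a_m$ of App. E are the same for both signs and lie in $[0,\tau^2/2]$.

**The gap for an i.i.d. sample.** Let $G$ be the normalized sum of $f_s$ over $m$ i.i.d. draws from $P$. Averaging over $s$ as well, $\mathbb EG^2=\frac12(1-1/D)\ge\frac14$ and $\mathbb EG^4\le3$. Hölder's inequality gives
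$$\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}>\frac1{14}.$$
The gap is therefore
$$\mathbb E\big[e^{-a_m}\sinh(\tau G)\,\mathrm{sign}(G)\big]\ge e^{-\tau^2/2}\,\tau/14.\tag{11}$$

**The gap after compression.** This gap equals $\mathbb E[e^{-a_n}\sinh(\tau\langle s,S\rangle)\,\mathrm{sign}\langle s,\hat S\rangle]$. For each $s$, the variable $\langle s,S\rangle$ satisfies (5), so replacing $\sinh$ by the identity changes the gap by at most $C\tau^3$. Under $P$, the pair $(S,\hat S)$ is independent of $s$. Also, the average of $|\langle s,v\rangle|$ over $s$ is at most $|v|$. Hence the gap is at most
$$\tau\,\mathbb E\big|\mathbb E[S\mid\hat S]\big|+C\tau^3.\tag{12}$$

The vector $\hat S$ takes at most $\binom{D+m}{m}^2\le(e(a+1))^{2m}$ values. So there is a deterministic set $\mathcal U$ of at most that many unit vectors such that
$$\mathbb E\big|\mathbb E[S\mid\hat S]\big|\le\mathbb E\max_{u\in\mathcal U}\langle u,S\rangle.$$

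For a unit vector $u$, the variable $\langle u,w\rangle$ is symmetric, is bounded by one, and has variance at most $1/(2D)$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we get $\mathbb Ee^{\lambda\langle u,S\rangle}\le e^{\lambda^2/(2D)}$ for $0<\lambda\le\sqrt n$. When $n\ge am^2$ we may take $\lambda=m\sqrt a$, which gives
$$\mathbb E\max_{u\in\mathcal U}\langle u,S\rangle\le\frac{\log|\mathcal U|}{\lambda}+\frac\lambda{2D}\le\frac{2\log(e(a+1))+1/2}{\sqrt a}.$$
Choose $a$ so that the right-hand side is at most $1/100$.

**Conclusion.** For small enough $\tau_0$, the bounds (11) and (12) show that the two gaps differ by at least $\tau/20$. Hence, for some $s$ and one of $f=\pm\tau f_s$, the two powers of $\Delta_s$ differ by at least $\tau/40\ge c\min(1,\rho/\sqrt m)$. ∎

## H Proof of Thm. 4: Exactness and Local Power for Independence

The law of a block is invariant under permutations of its $Y$ values, so it is null for $R$. Prop. 1 gives the first claim, which is condition (i) of Lem. 5 with output size $mr$.

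Let $h_0=h_X+h_Y$. The sum of $h_0$ over a block is unchanged by $R$, so condition (iii) follows as in App. F. The fewer than $r$ leftover pairs contribute $o_P(1)$ to every normalized sum.

It remains to check (ii). For a function $f$ of one pair, define the block function
$$f^\Sigma=r^{-1/2}\sum_{i\le r}f(X_i,Y_i).$$
The $r^2$ variables $h^\circ(X_i,Y_j)$ are orthogonal, so
$$\big\|R(h^\circ)^\Sigma\big\|_2=r^{-3/2}\Big\|\sum_{i,j\le r}h^\circ(X_i,Y_j)\Big\|_2=\frac{\|h^\circ\|_P}{\sqrt r}.$$

Let $f$ belong to the Gaussian RKHS on pairs, with norm $\|f\|_\kappa$. By (4), the function $F=(I-R)f^\Sigma$ belongs to $\mathcal H$ and satisfies $\|F\|_{\mathbf k}\le2\sqrt r\,\|f\|_\kappa$. Since $I-R$ is a contraction that annihilates constants,
$$\big\|(h^\circ)^\Sigma-F\big\|_2\le\frac{\|h^\circ\|_P}{\sqrt r}+\|h^\circ-f\|_P.$$

Apply Prop. 1 and Lem. 1 to the blocks, as in (10). The difference in (ii) has $L^2$ norm at most
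$$\frac{2\|h^\circ\|_P}{\sqrt r}+2\|h^\circ-f\|_P+C\sqrt r\,\|f\|_\kappa\,\delta_m+o(1).$$
The first and third terms vanish by the assumptions on $r$. The second is arbitrarily small because the Gaussian RKHS is dense in $L^2(P)$. Lem. 5 completes the proof. ∎

## I Proof of Prop. 2: Safeguard

We have $S=\mathbb G_N\psi$. Under a null distribution, (5) holds for $S$ given the landmarks, which proves the size bound.

Under any $Q$, given the landmarks, $S$ has total variance at most one. Its conditional mean has norm $\sqrt N\,\|\Pi\mu_Q\|_{\mathbf k}$, where $\Pi$ is the projection onto the landmark span. By Lem. 4, after rescaling, $\mu_Q$ has a projection $g$ onto a subspace of that span with $\|\mu_Q-g\|_Q=\|\mu_Q\|_{\mathbf k}\,O_P(m^{-1/2})$. Therefore
$$\|\Pi\mu_Q\|_{\mathbf k}\ge\|g\|_{\mathbf k}\ge\|g\|_Q\ge\|\mu_Q\|_Q-\|\mu_Q\|_{\mathbf k}\,O_P(m^{-1/2}).$$
Since $N\ge n/2$, it follows that $|S|\to\infty$ in probability along any sequence of distributions for which $\sqrt n\,\|\mu_Q\|_Q\to\infty$ and $\|\mu_Q\|_{\mathbf k}/\|\mu_Q\|_Q$ stays bounded.

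In case (a), $\|\mu_Q\|_Q\ge Q\mu_Q=\|\mu_Q\|_{\mathbf k}^2>0$, so both conditions hold.

In case (b), the definition of a path implies $(Q_t-P)/t\to hP$ in total variation. Hence $\mu_{Q_t}/t$ converges in $\mathcal H$, and thus uniformly, to
$$\dot\mu=\int h(z)\,\mathbf k(z,\cdot)\,dP(z).$$
For $f\in\mathcal H$ we have $\langle\dot\mu,f\rangle_{\mathbf k}=P[hf]=P[h^\circ f]$. This is nonzero for some $f$, because $0\ne h^\circ\in\overline{\mathcal H}$. Consequently $P[h\dot\mu]=\|\dot\mu\|_{\mathbf k}^2>0$, so $\|\dot\mu\|_P>0$. Both $\|\mu_{Q_t}\|_{\mathbf k}/t$ and $\|\mu_{Q_t}\|_{Q_t}/t$ therefore converge to positive limits, and both conditions hold. ∎
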